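\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}

\title{The complexity of counting CSP solutions modulo $k$ when the prime factors of $k$ exceed the domain size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faben classified the complexity of counting solutions to Boolean constraint satisfaction problems modulo an integer $k$. Over larger domains, classifications have been published for special families, notably graph homomorphisms modulo a prime.

We give a dichotomy theorem for every finite set of integer-weighted constraints on every finite domain $D$, and every $k$ whose prime factors all exceed $|D|$. Counting modulo $k$ takes polynomial time if, for each prime $p$ dividing $k$, one Mal'tsev operation preserves the supports modulo $p$ of all functions implemented by gadgets. It is $\#_p$P-hard for each prime $p\mid k$ at which this condition fails. The condition is decidable, and the dichotomy extends to weights in any finite commutative ring in which $|D|!$ is invertible. We deduce that a set of relations on the hard side of the exact counting dichotomy is hard modulo all but finitely many primes. Primes $p\le |D|$ are not classified here.
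\end{abstract}

\section{Introduction}\label{SectionIntro}

A counting problem may be hard while the residue of its answer modulo $k$ is easy to find. Faben \cite{Fab08} asked when this happens for Generalised Satisfiability Problems, that is, for constraint satisfaction problems (CSPs) on a domain of size two. He showed that the exact counting dichotomy of Creignou and Hermann \cite{CH96} survives modulo every $k>2$. Guo, Huang, Lu and Xia \cite{GHLX11} extended the classification to weighted Boolean constraints.

For exact counting, all finite domains are now understood. The unweighted dichotomy is due to Bulatov \cite{Bul13}, with an effective version by Dyer and Richerby \cite{DR13}. Cai and Chen \cite{CC17} dealt with complex weights; see also Liu and Meng \cite{LM26}. Less is known about modular counting. Bulatov and Kazeminia \cite{BK22} classified graph homomorphisms modulo a prime, proving a conjecture of Faben and Jerrum \cite{FJ15}, and have also studied three-element and conservative domains \cite{BK25}. In their work on general CSPs \cite{KB25} they show that several of the tools of exact counting break down. They give an algorithm for $p=2$ under additional hypotheses, and observe that it does not extend to larger primes.

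In this paper we settle the problem on every finite domain $D$, for all moduli whose prime factors exceed $|D|$. When $|D|=2$ these are the odd moduli. There is no restriction on the arity, symmetry or weights of the constraints, and we do not assume that constants are available. Tractability is governed by a single decidable condition: the supports of all gadget functions, computed modulo $p$, must have a common Mal'tsev polymorphism. The precise statements are theorems \ref{RingDichotomy} and \ref{ModkDichotomy}.

The answer differs from the one for exact counting, even without weights.

\begin{ex}\label{Accident}
Let $D=\{0,1,2\}$, and take the relations
\[
\{(x,y,z)\in\{0,1\}^3 : x\oplus y\oplus z=0\}\quad\text{and}\quad\{(0,0),(1,1),(1,2)\}.
\]
Counting solutions amounts to summing a product of weights $2^{x_v}$ over the solutions of a linear system over $\F_2$. This is $\#$P-hard \cite{DGJ09}. Modulo $5$, the number $2$ is a square root of $-1$, and the sum can be computed in polynomial time \cite{GHLX11}.
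\end{ex}

Our algorithm follows the plan of Cai and Chen. It sums out one variable at a time, after grouping the assignments to the other variables according to which rows of the current function are proportional. Over $\mathbb{C}$, the structure of this grouping is established using absolute values and interpolation from infinitely many distinct powers. A finite field offers neither. The main new step is theorem \ref{Proportional}: in characteristic $p>|D|$, proportionality of rows with a given support is always itself the support of a gadget with constants. This is why a condition on supports alone is enough.

Some restriction on $p$ is needed for this criterion. For example, the Boolean not-all-equal relation has no Mal'tsev polymorphism, but its instances have an even number of solutions. We make no claim about the classification for $p\le|D|$.

In section \ref{SectionQuestions} we return to two questions from \cite{Fab08}. We show that an unweighted problem on the hard side of the exact dichotomy has only finitely many exceptional primes like the one in example \ref{Accident}. We also compare computing the residue with testing whether it is zero.

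\section{The problems $\#_k$CSP}\label{SectionClasses}

As in \cite{Fab08}, $\#_k$P is the class of $\#$P functions reduced modulo $k$, and Mod$_k$P is the class of languages on which such a residue is non-zero. Hardness refers to polynomial time Turing reductions unless we say otherwise.

Throughout, $D$ is a set of size $d\ge2$. Let $R$ be a finite commutative ring, and let $\Gamma$ be a finite set of functions $D^n\to R$ of various arities. Relations are identified with their indicator functions, and $\supp f$ is the set of tuples on which $f$ is non-zero.

\begin{defn}
An instance $I$ of $\#\mathrm{CSP}(\Gamma)$ consists of a set $V$ of variables and a list of constraints $(f,\mathbf{v})$, where $f\in\Gamma$ and $\mathbf{v}$ is a tuple of variables. The task is to compute
\[
Z(I)=\sum_{s:V\to D}\ \prod_{(f,\mathbf{v})}f(s(\mathbf{v})).
\]
For integer-valued $\Gamma$, the problem of computing $Z(I)$ modulo $k$ is denoted by $\#_k\mathrm{CSP}(\Gamma)$.
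\end{defn}

\begin{defn}
A gadget is an instance with a tuple $\mathbf{t}$ of variables, not necessarily distinct, called terminals. It implements the function whose value at $a$ is the sum above restricted to the assignments with $s(\mathbf{t})=a$.
\end{defn}

A \textbf{Mal'tsev operation} is a map $\mu:D^3\to D$ satisfying $\mu(a,b,b)=\mu(b,b,a)=a$. It \textbf{preserves} a relation $S$ if $S$ is closed under applying $\mu$ coordinatewise.

\begin{defn}\label{DefnMaltsev}
A set $\Gamma$ of functions with values in a field is Mal'tsev if one Mal'tsev operation preserves the support of every function implemented by a gadget over $\Gamma$. An integer-valued $\Gamma$ is Mal'tsev modulo $p$ if its reduction to $\F_p$ is Mal'tsev.
\end{defn}

Our hardness results start from the following theorem. We write $i(G)$ for the number of independent sets of a graph $G$.

\begin{thm}[Faben \cite{Fab08}]\label{BIS}
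Let $p$ be prime. From a CNF formula with $N$ satisfying assignments one can compute in polynomial time a bipartite graph $G$ and an integer $c\not\equiv0 \pmod p$ with $i(G)\equiv cN\pmod p$.
\end{thm}

\section{Preliminaries}\label{SectionPrelims}

In sections \ref{SectionPrelims} to \ref{SectionRows}, the functions in $\Gamma$ take values in a field $F$ with $q$ elements and characteristic $p>d$. In particular, \emph{the size of every non-empty subset of $D$ is non-zero in $F$}.

The \textbf{constants} are the unary relations $\{a\}$, for $a\in D$. Let $\W$ be the set of scalar multiples of functions implemented by gadgets over $\Gamma$ and the constants. It is closed under products, under permuting, identifying and adding arguments, and under fixing or summing over an argument.

A relation is \textbf{definable} if it is the support of some $g\in\W$. Its indicator function $g^{q-1}$ then belongs to $\W$. We may also divide by $g$ on its support, by multiplying by $g^{q-2}$. We often regard a function $g(x,y)$ of two tuples as a matrix with rows $g(x,\cdot)$.

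\begin{lem}\label{Projection}
Every projection of a definable relation is definable. Furthermore, suppose that $g(x,y)\in\W$ and that, for each $x$, all non-zero entries of $g(x,\cdot)$ are equal. Then the function sending $x$ to this common value, or to zero if there is none, belongs to $\W$.
\end{lem}
\begin{proof}
By induction we may take $y$ to be a single variable. Put $n(x)=\sum_y g(x,y)^{q-1}$. Since $d<p$, this is non-zero exactly when the row $g(x,\cdot)$ is non-zero. This proves the first assertion, and $\sum_y g(x,y)/n(x)$ is the function in the second.
\end{proof}

The next lemma replaces a tuple by a single variable.

\begin{lem}\label{Prefix}
Let $u\in\W$ have support $X\times Y$. Among the pairs in $X$ with non-proportional rows, let $x,x'$ have a longest common prefix. Then there is a function in $\W$ with support $A\times Y$, where $A\subseteq D$, whose rows are multiples of rows of $u$ and include multiples of $u(x,\cdot)$ and $u(x',\cdot)$.
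\end{lem}
\begin{proof}
Divide each row by its entry in one fixed column, so that proportional rows become equal. Fix the common prefix of $x$ and $x'$. By maximality, the remaining non-zero rows depend only on the next coordinate. Remove the later coordinates using lemma \ref{Projection}.
\end{proof}

The following two lemmas are versions of standard arguments; compare \cite{BD07,BK22}.

\begin{lem}\label{Pinning}
Adding the constants to $\Gamma$ does not change the complexity of $\#\mathrm{CSP}(\Gamma)$.
\end{lem}
\begin{proof}
Index the arguments of $d$-ary functions by $D$, so that they are evaluated at maps $\pi:D\to D$. Let $G$ be the set of maps $\pi$ with $g(\pi)=g(\mathrm{id})$ for every $d$-ary $g$ implemented over $\Gamma$. Such maps are injective, since equality of two arguments can be implemented. They are closed under composition, since arguments can be permuted. So $G$ is a subgroup of the symmetric group on $D$, and $p$ does not divide $|G|$.

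For each $\pi\notin G$ choose an implemented $g_\pi$ with $g_\pi(\pi)\ne g_\pi(\mathrm{id})$. The indicator function of $G$ is
\[
\prod_{\pi\notin G}\frac{g_\pi-g_\pi(\pi)}{g_\pi(\mathrm{id})-g_\pi(\pi)},
\]
which expands as a fixed linear combination $\sum_j c_jh_j$ of implemented functions.

Take an instance with constants. If some variable is given two different constants, its value is zero. Otherwise, for each $a$, merge the variables constrained to equal $a$ into a terminal $t_a$, creating $t_a$ if necessary, and delete the constants. This gives a gadget function $g$, and the required value is $g(\mathrm{id})$. Finally,
\[
|G|\,g(\mathrm{id})=\sum_jc_j\sum_\pi g(\pi)h_j(\pi),
\]
and each inner sum is the value of an instance over $\Gamma$.
\end{proof}

A relation $S\subseteq D^m\times D^n$ is \textbf{rectangular} if $(a,c),(b,c),(b,e)\in S$ implies $(a,e)\in S$. A relation preserved by a Mal'tsev operation is rectangular, however its coordinates are divided into two parts.

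\begin{lem}\label{Rectangular}
If $\Gamma$ is Mal'tsev, then one Mal'tsev operation preserves all definable relations. Otherwise some definable relation is not rectangular.
\end{lem}
\begin{proof}
Every non-empty definable relation is obtained by fixing some coordinates in the support of a function implemented without constants. Since $\mu(a,a,a)=a$, the first assertion follows.

Suppose that all definable relations are rectangular. Regard operations $D^3\to D$ as tuples of length $d^3$, and let $P$ be the smallest definable relation containing the three projections. Every $f\in P$ preserves every definable $S$. Indeed, for $a,b,c\in S$, the condition $f(a,b,c)\in S$ is definable and holds for the projections.

By lemma \ref{Projection}, the set of pairs of binary operations $(f(x,x,y),f(x,y,y))$ with $f\in P$ is definable. It contains $(x,x)$, $(x,y)$ and $(y,y)$, so by rectangularity it contains $(y,x)$. Thus $P$ contains a Mal'tsev operation.
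\end{proof}

\section{Hardness}\label{SectionHardness}

We first simplify a non-rectangular relation in the manner of Bulatov and Dalmau \cite{BD07}. This leads to weighted independent sets in bipartite graphs, which were classified modulo $p$ by G\"obel, Lagodzinski and Seidel \cite{GLS18}. In our situation there is a short way to remove the weights.

\begin{thm}\label{Hardness}
Suppose that $p>d$ and $\Gamma$ is not Mal'tsev. From a bipartite graph $G$ one can compute in polynomial time an instance $I$ over $\Gamma$ and the constants, and a non-zero $c\in F$, such that $Z(I)=c\cdot i(G)$. Consequently $\#\mathrm{CSP}(\Gamma)$ is $\#_p$P-hard.
\end{thm}
\begin{proof}
By lemma \ref{Rectangular}, some definable $S$ contains $(a,c'),(b,c'),(b,e)$ but not $(a,e)$. Regard $S$ as a bipartite graph. Restrict its left side to the set $X$ of neighbours of $c'$, and its right side to the set $Y$ of neighbours of $b$.

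Among the neighbourhoods of left vertices which are proper subsets of $Y$, choose a maximal one, $Y_0$. It contains $c'$. Restrict $X$ further to the vertices adjacent to all of $Y_0$. All these restrictions are definable, and every remaining left vertex has neighbourhood $Y_0$ or $Y$. We now have a definable relation
\begin{equation}\label{ThickOR}
\{(x,y)\in X\times Y: x\in X_0\text{ or }y\in Y_0\},
\end{equation}
where $X_0$ and $Y_0$ are non-empty proper subsets of $X$ and $Y$.

Choose $x\in X_0$ and $x'\in X\setminus X_0$ with a longest common prefix. Fix this prefix, keep the next coordinate, and project away the later ones. By maximality, the value of $x'$ in the coordinate we keep does not extend to a member of $X_0$ with this prefix. So the new relation again has the form \eqref{ThickOR}. Doing the same on the right, we obtain a definable relation $T$ of this form with sets
\[
\emptyset\ne A_0\subsetneq A\subseteq D,\qquad \emptyset\ne B_0\subsetneq B\subseteq D.
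\]

Put $\lambda_A=|A\setminus A_0|/|A_0|\in\F_p$. This is neither $0$ nor $-1$. Let $w^A_t$ be the function equal to $1$ on $A_0$, to $t$ on $A\setminus A_0$, and to $0$ elsewhere. Let $U_A$ be the subgroup of those $t\in\F_p^*$ for which $w^A_t\in\W$. Make the same definitions for $B$.

For $t\in U_B$, the function $\sum_yT(x,y)w^B_t(y)$ equals $|B_0|(1+\lambda_Bt)$ on $A_0$ and $|B_0|$ on $A\setminus A_0$. Hence the injective map $t\mapsto1+\lambda_Bt$ sends $U_B\cup\{0\}$ into $U_A\cup\{0\}$. By symmetry the two groups have the same order. They are therefore the same subgroup $U$, and the map permutes $U\cup\{0\}$.

The group $U$ is non-trivial, since it contains $1+\lambda_B$, so its elements sum to zero. Summing the values of the permutation gives $|U|+1=0$ in $\F_p$. Thus $U=\F_p^*$.

Given $G$, put $T$ on each edge, $w^A_{1/\lambda_A}$ on each left vertex and $w^B_{1/\lambda_B}$ on each right vertex. The edge constraints say that the left vertices with values outside $A_0$ and the right vertices with values outside $B_0$ together form an independent set. Each independent set receives total weight $|A_0|^{n_1}|B_0|^{n_2}\ne0$, where $n_1,n_2$ are the sizes of the two sides. Replacing the three functions by gadgets contributes another known non-zero factor. The last assertion follows from theorem \ref{BIS} and lemma \ref{Pinning}.
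\end{proof}

\section{Proportional rows}\label{SectionRows}

This section proves the following theorem. It does not assume that $\Gamma$ is Mal'tsev.

\begin{thm}\label{Proportional}
Suppose that $p>d$, and let $g\in\W$ have support $X\times B$, where $B\subseteq D$. Then the relation
\[
\{(x,x')\in X^2: g(x,\cdot)\text{ and }g(x',\cdot)\text{ are proportional}\}
\]
is definable.
\end{thm}

The proof is in several stages. A failure would give a matrix of rank at least two whose rows cannot be told apart by testing whether sums vanish. We show that a tensor power of a smallest such matrix has no symmetry of order $p$ fixing the constant tuples. This lets us build a gadget whose matrix is invertible. A power of that matrix is the identity, whose rows certainly can be told apart.

We begin with the symmetries. Automorphisms of graph products were used for a related purpose in \cite{BK22}. We need the following form of the Sabidussi--Vizing theorem \cite[Chapter 6]{HIK11}. Every finite connected graph is a Cartesian product $G_1\square\cdots\square G_s$ of prime graphs, and every automorphism of this product has the form $x\mapsto(\varphi_j(x_{\pi(j)}))_{j\le s}$, where $\pi$ is a permutation and each $\varphi_j:G_{\pi(j)}\to G_j$ is an isomorphism.

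Say that a subspace of $F^\Omega$ \textbf{splits} if it is closed under pointwise multiplication by the indicator $1_C$ of some non-empty proper subset $C$ of $\Omega$.

\begin{lem}\label{Rigid}
Let $M$ be a symmetric $\Omega\times\Omega$ matrix over $F$ with no zero entries, with distinct rows, and with a row of ones. Suppose that its row space does not split. Let $\ell<p$ and $N=M^{\otimes\ell}$. Consider the pairs $(\sigma,\tau)$ of permutations of $\Omega^\ell$ which fix all constant tuples and satisfy $N(\sigma x,\tau y)=N(x,y)$ for all $x,y$. They form a group of order prime to $p$.
\end{lem}
\begin{proof}
Let $P$ be the set of rows of $M$, and let $\Lambda$ be the finite group they generate under pointwise multiplication. All members of $\Lambda$ take the value $1$ at the index of the column of ones.

Suppose that $a\in\Lambda$ and $aP=P$. Then the row space is closed under multiplication by any polynomial in $a$, and so by the indicator of any level set of $a$. As it does not split, $a$ is constant, and so $a=1$. Therefore
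\[
K(a,b)=|aP\cap bP|/|P|
\]
is less than $1$ whenever $a\ne b$. Also $K(a,ar)>0$ for $r\in P$, since $1\in P$. Join distinct $a,b$ with $K(a,b)>0$ by an edge of length $-\log K(a,b)$. These lengths are positive and the resulting graph is connected, so shortest paths give a metric $\rho$ on $\Lambda$.

Taking tensor products identifies $\Lambda^\ell$ with a group of functions on $\Omega^\ell$. It is generated by the set $P^\ell$ of rows of $N$, and these rows are distinct. Given $(\sigma,\tau)$, composition with $\tau^{-1}$ sends row $x$ to row $\sigma x$. It therefore defines an automorphism $\varphi$ of $\Lambda^\ell$ which preserves $P^\ell$. It fixes $(r,\ldots,r)$ for $r\in P$, and hence fixes the whole diagonal of $\Lambda^\ell$. The homomorphism $(\sigma,\tau)\mapsto\varphi$ is injective, since $N$ has distinct rows and distinct columns.

The map $\varphi$ preserves $|aP^\ell\cap bP^\ell|$, and so it preserves $\prod_iK(a_i,b_i)$. It thus preserves the corresponding shortest path metric on $\Lambda^\ell$, which is $\sum_i\rho(a_i,b_i)$.

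In a finite metric space, call distinct points adjacent if no third point lies between them, in the sense of giving equality in the triangle inequality. This defines a connected graph. Let $G$ be the graph obtained from $\rho$. The graph obtained from $\sum_i\rho(a_i,b_i)$ is the Cartesian product of $\ell$ copies of $G$, so $\varphi$ is an automorphism of this product.

Write $G=G_1\square\cdots\square G_s$ with prime factors. Points of $\Lambda^\ell$ then have coordinates indexed by pairs $(i,j)$, with $i\le\ell$ and $j\le s$. By the Sabidussi--Vizing theorem, coordinate $(i,j)$ of $\varphi(x)$ is a bijective function of a single coordinate $(i',j')$ of $x$. Since $\varphi$ fixes the diagonal, $j'=j$ and this function is the identity. So our group embeds in a product of $s$ symmetric groups of degree $\ell<p$.
\end{proof}

\begin{defn}
Let $v\in\W$ be a unary function with support $B\ne\emptyset$. We call $v$ inert if, for every unary $w\in\W$ with support contained in $B$,
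\[
\sum_yw(y)\ne0\iff\sum_yw(y)v(y)\ne0.
\]
\end{defn}

The inert functions with support $B$ form a group, which contains the non-zero multiples of $1_B$. Suppose that an instance over $\W$ has a variable confined to $B$. Applying an inert function with support $B$ to this variable does not change whether the value of the instance is zero. To see this, take $w$ to be the function implemented with that variable as terminal.

\begin{lem}\label{InertDefinable}
If $u\in\W$ has support $X\times B$, with $B\subseteq D$, then the set of $x\in X$ for which $u(x,\cdot)$ is inert is definable.
\end{lem}
\begin{proof}
The forward implication in the definition, holding for all $w$, implies the reverse one: apply it successively to $wv,wv^2,\ldots,wv^{q-2}$. So the required set is the intersection of the supports of the functions $\sum_yw(y)u(x,y)$, over the finitely many unary $w\in\W$ supported in $B$ with non-zero sum.
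\end{proof}

\begin{lem}\label{Gram}
Let $u\in\W$ have support $A\times B$, with $A,B\subseteq D$. Suppose that its rows $u_z$ are inert, and let $w$ be inert with support $B$. Then
\[
M(z,z')=\sum_yw(y)u_z(y)u_{z'}(y)
\]
has support $A\times A$, and the ratio of any two of its rows indexed by $A$ is inert.
\end{lem}
\begin{proof}
The function $wu_zu_{z'}$ is inert and $|B|\ne0$ in $F$, so $M(z,z')\ne0$ on $A\times A$. Fix $a,b\in A$ and a unary $w'\in\W$ supported in $A$. Put $h(y)=w(y)\sum_zw'(z)u_z(y)/M(b,z)$, which belongs to $\W$. Then
\[
\sum_zw'(z)=\sum_yh(y)u_b(y),\qquad
\sum_zw'(z)\frac{M(a,z)}{M(b,z)}=\sum_yh(y)u_a(y).
\]
The right hand sides vanish together, since $u_a/u_b$ is inert.
\end{proof}

\begin{lem}\label{InertRankOne}
Let $u\in\W$ have non-empty support $X\times B$, with $B\subseteq D$. If all its rows indexed by $X$ are inert, then $u$ has rank one.
\end{lem}
\begin{proof}
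Suppose not. By lemma \ref{Prefix} we may assume that $X=A\subseteq D$. Dividing all the rows by one of them, we may also assume that there is a row of ones.

Call $M\in\W$ \emph{bad} if it has support $A\times A$ and, as an $A\times A$ matrix, it is symmetric, has rank at least two, has a row of ones, and has only inert rows. A matrix $M$ of rank at least two produced by lemma \ref{Gram} gives a bad matrix of the same rank, namely
\[
\frac{M(z,z')M(z_0,z_0)}{M(z,z_0)M(z_0,z')}
\]
for any fixed $z_0\in A$.

\medskip\noindent\textbf{Step 1: there is a bad matrix.}
Let $U$ be the group generated by the rows $u_z$, and put $S(w)=\sum_yw(y)$. This is non-zero for all $w\in U$. Suppose that the matrix $S(wu_zu_{z'})$ has rank one for every $w\in U$. Using the row of ones, we get
\[
\frac{S(wu_{z'}u_z)}{S(wu_{z'})}=\frac{S(wu_z)}{S(w)}.
\]
So $S(wu_z)/S(w)$ does not depend on $w$, and $S/S(1)$ is a character of $U$.

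On the other hand, $S$ is the sum of the characters $w\mapsto w(y)$, for $y\in B$. At least two distinct characters occur, since $u$ has rank at least two, and each occurs between $1$ and $d$ times. This contradicts the linear independence of characters. So lemma \ref{Gram} gives a bad matrix. From now on, let $M$ be a bad matrix of least rank.

\medskip
We will use the following observation twice.
\begin{itemize}
\item[$(*)$] Take a gadget built from $M$ and constants, with all variables confined to $A$ and with two distinct terminals. Suppose that the terminals occur only in $M$-constraints joining them to non-terminals. Then the function implemented is either identically zero or nowhere zero on $A\times A$.
\end{itemize}
Indeed, changing the value of a terminal amounts to applying inert functions to its neighbours.

\medskip\noindent\textbf{Step 2: the row space $V\subseteq F^A$ of $M$ does not split.}
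Suppose that $V$ is closed under multiplication by $1_C$, where $\emptyset\ne C\subsetneq A$. As $V$ contains $1_A$, it contains $1_C$ and $1_{A\setminus C}$. For the standard bilinear form these two vectors are orthogonal, and each has non-zero product with itself. So the form has rank at least two on $V$.

This rank is the rank of $M^2=MM^{T}$. By lemma \ref{Gram} and the choice of $M$, it equals the rank of $M$. Hence $F^A=V\oplus V^\perp$, and $M$ is invertible on $V$ and zero on $V^\perp$. Since $F$ is finite, some power $M^n$ with $n\ge2$ is the projection onto $V$ along $V^\perp$.

Both subspaces are closed under multiplication by $1_C$. So $M^n$ is a non-zero matrix which vanishes on $C\times(A\setminus C)$. It is implemented by a path of $n$ constraints, contradicting $(*)$.

\medskip\noindent\textbf{Step 3: an invertible gadget.}
Let $\Omega$ be the set of classes of elements of $A$ with equal rows in $M$, and put $\ell=|\Omega|$. Then $2\le\ell\le d<p$. By step 2, the matrix induced on $\Omega$ satisfies the hypotheses of lemma \ref{Rigid}. Let $N$ be its $\ell$th tensor power, and let $\iota\in\Omega^\ell$ list all the classes.

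Take variables $s_x$ for $x\in\Omega^\ell$ and $t_y$ for $y\in\Omega^\ell\cup\{*\}$, all confined to $A$. For each class $c$, fix $s_{(c,\ldots,c)}$ and $t_{(c,\ldots,c)}$ to a representative of $c$. Given non-negative integers $e=(e_{xy})$, add $e_{xy}$ copies of the constraint $M(s_x,t_y)$. With $t_\iota$ and $t_*$ as terminals, this is a gadget of the kind in $(*)$. Its value depends only on the classes of the terminals, so it gives an $\Omega\times\Omega$ matrix $f_e$.

For $\iota'\in\Omega^\ell$, multiplying out $\ell$ copies of this gadget gives
\begin{equation}\label{Replica}
\prod_{i=1}^{\ell}f_e(\iota_i,\iota'_i)=\sum_{\sigma,\tau}\nu(\sigma,\tau)\prod_{x,y}N(\sigma x,\tau y)^{e_{xy}}.
\end{equation}
The sum is over all maps $\sigma:\Omega^\ell\to\Omega^\ell$ and $\tau:\Omega^\ell\cup\{*\}\to\Omega^\ell$ which fix the constant tuples and satisfy $\tau(\iota)=\iota$ and $\tau(*)=\iota'$. The weight $\nu(\sigma,\tau)$ is the product of the sizes of all the classes assigned to variables which are neither fixed nor terminals. It is non-zero.

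Every function of finitely many arguments over $F$ is a polynomial. So we can choose coefficients $c_e$ such that $\sum_ec_e\prod_{x,y}\xi_{xy}^{e_{xy}}$ is the indicator of the single point given by
\[
\xi_{xy}=N(x,y),\qquad \xi_{x*}=N(x,\iota)\qquad(x,y\in\Omega^\ell).
\]
Take this linear combination of the equations \eqref{Replica}. Since $N$ has distinct rows and distinct columns, each surviving pair $(\sigma,\tau)$ restricts to a pair of permutations of $\Omega^\ell$, and has $\tau(*)=\tau(\iota)$. So nothing survives unless $\iota'=\iota$. In that case the surviving pairs form a subgroup of the group in lemma \ref{Rigid}, and they all have the same weight. Thus, for some $\kappa\ne0$,
\[
\sum_ec_e\prod_{i=1}^{\ell}f_e(\iota_i,\iota'_i)=
\begin{cases}\kappa&\text{if }\iota'=\iota,\\0&\text{otherwise.}\end{cases}
\]
Summing with signs over the rearrangements $\iota'$ of $\iota$ gives $\sum_ec_e\det f_e=\kappa$. Hence some $f_e$ is invertible.

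\medskip
Finally, let $\Delta$ be the diagonal matrix of class sizes, and let $n$ be the order of the invertible matrix $f_e\Delta$. A chain of $n$ copies of the gadget gives the matrix $(f_e\Delta)^{n-1}f_e=\Delta^{-1}$. This has both zero and non-zero entries, contradicting $(*)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{Proportional}]
We may assume that $g\ne0$. Put $u((x,x'),y)=g(x,y)/g(x',y)$ on $X^2\times B$. By lemma \ref{InertDefinable}, the set $E$ of pairs $(x,x')$ with inert rows is definable. It contains every pair with a constant row, and in particular the pairs $(x,x)$. By lemma \ref{InertRankOne}, the restriction of $u$ to $E\times B$ has rank one, so all its rows are constant. Thus $E$ is the required relation.
\end{proof}

\section{The complexity of $\#_k$CSP}\label{SectionCSP}

Let $R$ be a finite commutative local ring with maximal ideal $\mathfrak m$, where $\mathfrak m^r=0$. Suppose that the residue field $F=R/\mathfrak m$ has characteristic $p>d$. The main example is $R=\mathbb Z/p^r\mathbb Z$. Now let $\Gamma$ take values in $R$, and write $\bar\Gamma$ for its reduction to $F$. The notation $\W$ will refer to $\bar\Gamma$.

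We need the compact representations of Bulatov and Dalmau \cite{BD06}. Let $S\subseteq D^n$ be preserved by a fixed Mal'tsev operation $\mu$. A \textbf{frame} for $S$ is a subset of at most $2nd^2$ tuples with the following property. Whenever $S$ contains two tuples, possibly equal, which agree before position $i$ and have values $a,b$ there, so does the frame.

\begin{lem}[\cite{BD06}]\label{Frames}
A frame for $S$ generates $S$ under $\mu$. Given a frame for $S$ and a constraint of bounded arity preserved by $\mu$, one can compute in polynomial time a frame for the set of tuples of $S$ satisfying the constraint.
\end{lem}

In particular a frame lets us answer \textbf{extension queries}: given a partial assignment, find a member of $S$ which extends it, or report that there is none. Conversely, polynomially many extension queries produce a frame. For each $i,a,b$, ask for a tuple $x$ with $x_i=a$, then for a tuple beginning $(x_1,\ldots,x_{i-1},b)$, and keep both if they exist. The choice of $x$ does not matter, because the projection of $S$ to its first $i$ coordinates is rectangular.

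The elimination step below is adapted from Cai and Chen \cite{CC17}. Discarding terms with many nilpotent factors is a familiar way to handle prime powers; compare \cite{GHLX11}.

\begin{lem}\label{Algorithm}
If $\bar\Gamma$ is Mal'tsev, then $\#\mathrm{CSP}(\Gamma)$ is in FP.
\end{lem}
\begin{proof}
By lemma \ref{Rectangular}, some Mal'tsev operation $\mu$ preserves all definable relations. Let $a\mapsto[a]$ be the multiplicative (Teichm\"uller) lift from $F$ to $R$, with $[0]=0$. For $g\in\W$, put
\[
Z^*(g)=\sum_x[g(x)]\in R.
\]

Write each constraint function as $f=[\bar f]+h$, where $h$ takes values in $\mathfrak m$, and expand the product defining $Z(I)$. Terms with $r$ or more factors $h$ vanish. In each of the polynomially many remaining terms, enumerate the values of the boundedly many variables occurring in its factors $h$. This expresses $Z(I)$ as an explicit linear combination of polynomially many values $Z^*(g)$, where $g$ is a product of constraints from $\bar\Gamma$ and constants. For each such $g$ we can evaluate $g$ and, by lemma \ref{Frames}, compute a frame for its support.

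Suppose then that we can evaluate a function $g(x,y)\in\W$, where $y$ is a single variable, and that we have a frame for its support. Order $D$. The \emph{type} of a tuple $x$ with non-zero row is that row divided by its first non-zero entry. There are at most $q^d$ possible types. For a type $v$, let $b_v$ be the position of its first non-zero entry, and let $X_v$ be the set of tuples of type $v$.

By rectangularity, the tuples $x$ with $g(x,b_v)\ne0$ all have the same row support. Theorem \ref{Proportional} shows that having the same type is a definable relation on these tuples. It follows that $X_v$ is definable. It also follows that, for such tuples, the type of $\mu(x,x',x'')$ depends only on the types of $x$, $x'$ and $x''$.

We can now answer an extension query for $X_v$. Use lemma \ref{Frames} to find generators for the set of tuples $x$ which extend the given partial assignment and satisfy $g(x,b_v)\ne0$. Keep one generator of each type that occurs. Apply $\mu$ to triples of kept tuples, keeping any result of a new type, until no new type appears. This finds a witness for every type in the set. Hence we can compute a frame for each $X_v$.

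Put $s_v=\sum_yv(y)$, and define
\[
g_v(x)=1_{X_v}(x)\,g(x,b_v),\qquad g'(x)=\sum_yg(x,y)=\sum_vs_vg_v(x).
\]
These functions belong to $\W$. The support of $g_v$ is $X_v$. The support of $g'$ is the union of the sets $X_v$ with $s_v\ne0$. It is preserved by $\mu$ and we can answer extension queries for it, so we can compute a frame for it too. To evaluate $g'$ or $g_v$ at a tuple, we find its type using the frames and make at most \emph{one} evaluation of $g$.

Since the lift is multiplicative and the sets $X_v$ are disjoint,
\begin{equation}\label{Recursion}
Z^*(g)=Z^*(g')+\sum_vc_vZ^*(g_v),\qquad c_v=\sum_y[v(y)]-[s_v]\in\mathfrak m.
\end{equation}
Apply \eqref{Recursion} recursively until no variables remain, discarding any branch which has accumulated $r$ factors $c_v$. With $n$ variables, the recursion tree has depth at most $n$ and at most $(n+1)(nq^d+1)^{r-1}$ nodes. An evaluation at any node follows a single chain back to the root, and so takes polynomial time. Each node needs polynomially many evaluations and frame operations, which gives the result.
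\end{proof}

\begin{lem}\label{Decidable}
It is decidable whether a finite set of functions with values in a finite field is Mal'tsev.
\end{lem}
\begin{proof}
There are finitely many operations $\mu$ to test. One fails exactly when, for some gadget $G$ implementing a function $g$, and some tuples $a,b,c$, the quantity
\[
\Phi(G)=g(a)g(b)g(c)\bigl(1-g(\mu(a,b,c))^{q-1}\bigr)
\]
is non-zero. Merging terminals with the same triple $(a_i,b_i,c_i)$ changes none of the four values of $g$. So we may assume that the arity is at most $d^3$, which leaves finitely many choices of $a,b,c$.

Fix one choice. Then $\Phi(G)$ is a difference of two sums over assignments to the variables of $G$, with values in $D^3$ and $D^{q+2}$ respectively, and with the terminals fixed. Let $\Psi(G)$ be the same difference restricted to injective assignments. We have $\Phi(G)=\sum_\theta\Psi(G/\theta)$, where $\theta$ runs over partitions of the variables. Also $\Psi$ vanishes on gadgets with more than $d^{q+2}$ variables.

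If $\Phi$ vanishes on all gadgets with at most $d^{q+2}$ variables, then so does $\Psi$, by induction on the number of variables. Hence $\Phi$ vanishes on all gadgets. Since $f^q=f$, no constraint need be repeated more than $q-1$ times, so only finitely many gadgets have to be checked.
\end{proof}

\begin{thm}\label{RingDichotomy}
Let $R$ be a finite commutative ring in which $|D|!$ is invertible, and let $\Gamma$ be a finite set of $R$-valued functions on $D$. If $\Gamma$ is Mal'tsev over every residue field of $R$, then $\#\mathrm{CSP}(\Gamma)$ is in FP. If it is not Mal'tsev over some residue field of characteristic $p$, then $\#\mathrm{CSP}(\Gamma)$ is $\#_p$P-hard. It is decidable which case holds.
\end{thm}
\begin{proof}
The ring $R$ is a product of local rings, whose residue fields have characteristic greater than $|D|$. Apply lemma \ref{Algorithm}, theorem \ref{Hardness} and lemma \ref{Decidable} to each factor.
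\end{proof}

\begin{thm}\label{ModkDichotomy}
Let $\Gamma$ be a finite set of integer-valued functions on $D$, and let $k\ge2$ have no prime factor $p\le|D|$. Let $h$ be the product of the primes $p\mid k$ for which $\Gamma$ is not Mal'tsev modulo $p$. If $h=1$, then $\#_k\mathrm{CSP}(\Gamma)$ is in FP. Otherwise it is polynomial time Turing equivalent to counting the satisfying assignments of a CNF formula modulo $h$. The number $h$ is computable from $\Gamma$ and $k$.
\end{thm}
\begin{proof}
By theorem \ref{RingDichotomy} and the Chinese remainder theorem, it only remains to compute $Z$ modulo $p^r$ from a $\#_p$P oracle when $p\mid h$. Replace the weights by non-negative residues, so that $Z$ is a $\#$P function. As in \cite{BG92}, each $\binom{Z}{p^j}$ with $j<r$ is then a $\#$P function. By Lucas' theorem, its residue modulo $p$ is digit $j$ of $Z$ in base $p$.
\end{proof}

\section{Exceptional primes and the classes Mod$_k$P}\label{SectionQuestions}

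Faben found that no odd prime makes a hard set of Boolean relations easy. Example \ref{Accident} shows that this fails on three elements, but it fails only finitely often.

A set of relations is \textbf{strongly balanced} if the following holds for each relation $S(x,y,z)$, on three tuples of variables, which can be defined from it by conjunction, equality and existential quantification: the matrix $M(x,y)=|\{z:(x,y,z)\in S\}|$ has rectangular support, and each of its blocks has rank one over $\mathbb Q$. Exact counting is in FP for strongly balanced sets and is $\#$P-complete for all others \cite{DR13}.

\begin{thm}\label{FinitelyMany}
If a finite set $\Gamma$ of relations is not strongly balanced, then $\#_p\mathrm{CSP}(\Gamma)$ is $\#_p$P-complete for all but finitely many primes $p$.
\end{thm}
\begin{proof}
Let $M$ witness the failure of strong balance. Suppose that $p>d$ divides no non-zero entry of $M$, and that $\Gamma$ is Mal'tsev modulo $p$, with operation $\mu$. By lemma \ref{Projection}, the reduction of $M$ belongs to $\W$, so its support is rectangular. Hence some block $X\times Y$, with $Y\subseteq D^n$ say, contains a positive $2\times2$ submatrix whose cross-ratio $t\in\mathbb Q$ is not $1$. Put $L=|X|!$.

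Let $u\in\W$ have support $X\times Y$, and let $y,y'$ index non-proportional columns with a longest common prefix. Lemma \ref{Prefix}, applied to columns, gives $v\in\W$ with support $X\times B$, where $B\subseteq D$, which has multiples of these two columns among its own. Write $v_x$ for its rows.

By theorem \ref{Proportional}, the relation ``$v_{x_1}v_{x_2}$ is proportional to $v_{x_3}v_{x_4}$'' on $X$ is definable. It contains $(a,b,a,b)$, $(b,b,b,b)$ and $(c,b,b,c)$, so it contains $(\mu(a,b,c),b,a,c)$. Up to scalars, the rows of $v$ are therefore closed under forming $v_av_b^{-1}v_c$. They form a coset of a group of order at most $|X|$, so the entrywise power $v^L$ has rank one.

Thus columns $y$ and $y'$ of $u^L$ are proportional. This holds for every pair attaining the longest prefix, so passing from $u$ to $u^L$ shortens that prefix or leaves rank one. After $n$ steps the rank is one. Applying this to the block of $M$, we find that $p$ divides the numerator of $t^{L^n}-1$, which is a fixed non-zero integer. Theorem \ref{ModkDichotomy} gives the result for all the remaining primes $p>d$ that divide no non-zero entry of $M$.
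\end{proof}

Faben also asked whether there are natural problems for which finding the residue is harder than deciding whether it is zero. In the presence of constants, and for a prime $p>|D|$, no CSP has this property. Without constants, there are examples among graph homomorphism problems.

\begin{thm}\label{ZeroTest}
\begin{itemize}
\item[(i)] Let $p>|D|$ be prime, and let $\Gamma$ be a finite set of integer-valued functions containing the constants. Deciding whether $Z(I)\not\equiv0\pmod p$ is in P if $\Gamma$ is Mal'tsev modulo $p$, and is otherwise Mod$_p$P-complete under many-one reductions.
\item[(ii)] For every $k\ge3$ there is a graph $H$, with loops, such that the number of homomorphisms from a graph to $H$ is never divisible by $k$, but computing it modulo $k$ is $\#_p$P-hard for some prime $p\mid k$.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from lemma \ref{Algorithm} and from the reductions in theorems \ref{BIS} and \ref{Hardness}, which only multiply the count by a non-zero factor.

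For (ii), let $J$ be an edge with a loop at one end, so that a graph $G$ has $i(G)$ homomorphisms to $J$. Suppose first that $k$ has an odd prime factor $p$. Let $H$ be the disjoint union of the direct power $J^{p-1}$ and a looped vertex. A connected $G$ has $1+i(G)^{p-1}$ homomorphisms to $H$. This is $1$ modulo $p$ if $p\mid i(G)$, and $2$ otherwise.

If instead $k$ is a power of two, put $p=2$, and let $H$ consist of two copies of $J$ and a looped vertex. A connected $G$ has $1+2i(G)$ homomorphisms to $H$. This number is odd, and its residue modulo $4$ gives the parity of $i(G)$.

Counts multiply over components, so in both cases the count is never divisible by $p$. The residues for the components of $G$ tell us whether $p\mid i(G)$, which is Mod$_p$P-hard by theorem \ref{BIS}. Finally, the residue of a $\#$P function $N$ modulo $p$ can be found by testing $N,N+1,\ldots,N+p-1$ for divisibility by $p$.
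\end{proof}

When $p\equiv3\pmod4$ we can use $J^2$ in place of $J^{p-1}$, because $-1$ is not a square modulo $p$. The graph $H$ then has five vertices. So the constants in part (i) are needed even when $p$ is much larger than the domain.

\end{document}
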